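# A Square-Root Law for Reinforcement Learning from Summarized Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many times an exploration sequence must cover the state-action pairs of a discounted MDP before a good policy can be found. Experience arrives in batches, and the learner keeps a $b$-bit summary of each batch. It may store all its summaries and compute freely. Let $n$ be the number of pairs and $H=1/(1-\gamma)$. Q-learning uses summaries of about $n$ bits, and can need $\Omega(H)$ covers whatever its learning rates. We give an algorithm that needs only $\tilde O(1+\sqrt{nH/b})$ covers, provided that $b$ exceeds $n$ by a logarithmic factor and each cover contains polynomially many samples of every pair. We also prove that this is optimal for all algorithms, up to a factor $H^\eta$ for any fixed $\eta>0$, on MDPs with two actions and $\mathrm{poly}(H)$ states. As a consequence, federated reinforcement learning with messages the size of a Q-table has worst-case round exponent exactly $1/2$ in the horizon.

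**Keywords:** Reinforcement Learning, Covering Time, Value Iteration, Communication Complexity, Lower Bounds.

## 1. Introduction

An off-policy learner does not control the order of its experience. It may see one part of the environment for a long time, and only then another. Even-Dar and Mansour (2003) analyzed Q-learning in this generality. They allowed any sequence of state-action pairs, and assumed only that every window of length $L$, the covering time, contains all the pairs.

Their bounds require many such windows, and for Q-learning this is unavoidable. Under an unfavorable order, one cover accomplishes only a constant number of Bellman backups, however many samples it contains. About $H$ covers are then needed. A learner that records every transition needs just one sufficiently rich cover. We ask what lies between these extremes. If a learner extracts only a Q-table's worth of information from each stretch of experience, must it pay the factor $H$?

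We show that the right factor is $\sqrt H$. More generally, when covers are polynomially rich and summaries have $b$ bits, at least the size of a Q-table, the worst-case number of covers is $1+\sqrt{nH/b}$. The upper bound holds up to logarithmic factors. The lower bound holds up to $H^\eta$, for large enough polynomial state spaces.

The algorithm spends its first covers collecting a small table of transitions, and reuses this table to make each later cover worth many backups. Its main new ingredient is that the *square* of the cost-to-go of a coarse empirical model is, after a small shift, a subsolution of the true Bellman equation. The lower bound builds an MDP that verifies a long computation on a table with many more entries than the MDP has states.

Kearns and Singh (1999) analyzed Q-learning in phases, with one backup per phase. Li et al. (2024) determined the sample complexity of Q-learning. Peng (2026) showed that under a stationary behavior policy its exploration cost need not be multiplied by $H$. Lower bounds of order $H$ on the number of rounds are known for restricted classes: first-order variants of value iteration (Goyal and Grand-Clément, 2023), federated Q-learning with intermittent averaging (Salgia and Chi, 2024), and networks in which only neighbors communicate (Shihab, 2026). Salgia and Chi also attain $\tilde O(H)$ rounds. Our algorithm lies outside these classes.

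The closest algorithmic work is by Jin et al. (2025). They reduce an MDP to about $H/h$ problems of horizon $h$, and reuse the same samples in all of them. We take this outer structure from them. Their inner solver uses $\tilde O(h^2)$ samples per pair, which would give $H^{2/3}$ covers here, whereas ours uses $\tilde O(h)$. Recentering with one-sided iterates comes from Sidford et al. (2018), and Chen, Lu and Zhang (2026) use supersolutions to control variance. We also use the absorbing-state argument of Agarwal et al. (2020) and random rounding in the manner of Saks and Zhou (1999).

Our lower bound starts from pointer chasing (Nisan and Wigderson, 1993; for permutations, Assadi et al., 2025). We need a version with no loss in the number of rounds. We prove it by the density-restoring method of Göös et al. (2017), which Mao et al. (2024) applied to pointer chasing; Coretti et al. (2018) treat dense distributions of permutations. Related streaming bounds concern random walks (Chen et al., 2021) and exact graph problems (Assadi et al., 2019). Our view of an MDP as a small-space public-coin verifier is inspired by Goldwasser et al. (2015).

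## 2. The Model

An MDP has $S$ states, $n$ state-action pairs, known rewards $r(s,a)\in[0,1]$, an unknown transition matrix $P$, and discount factor $\gamma=1-1/H$. For a function $v$ on states, $Pv(s,a)$ is its expected value at the next state. The optimal value functions are $V^*$ and $Q^*$. A deterministic policy $\pi$ is $\varepsilon$-optimal if $\|V^*-V^\pi\|\le\varepsilon$.

Experience is a sequence of *batches*. A batch is a finite, possibly empty, list of pairs, each accompanied by a fresh next state drawn from $P$. The pairs are arbitrary, and each may depend on the transitions before it.

**Definition 1** *A sequence of batches has covering time $L$ with multiplicity $n_0$ if every $L$ consecutive batches together contain each pair at least $n_0$ times.*

We group the batches into consecutive blocks of $L$, called *covers*. The model of Even-Dar and Mansour is the case of one transition per batch and $n_0=1$.

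**Definition 2** *A $b$-bit learner computes a summary of $b$ bits from each batch. The summary is an arbitrary function of that batch, the earlier summaries and the learner's random bits. The output is a function of the summaries and the random bits.*

An algorithm with $b$ bits of memory is a $b$-bit learner, since its memory at the end of a batch can serve as the summary.

**Notations:** All norms are maximum norms. Inequalities, squares and $[x]_+=\max\{x,0\}$ apply to vectors coordinatewise. For $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$ we write $\Lambda=\ln(4nH/(\varepsilon\delta))$. The symbol $\tilde O$ hides logarithmic factors.

## 3. The Algorithm

The algorithm has a parameter $h\in[1,H]$. Set
$$\beta=\gamma\Big(1-\frac1h\Big),\qquad K=\Big\lceil\frac{2H}{h}\ln\frac{8H^2}{\varepsilon}\Big\rceil,\qquad \omega=\frac{\varepsilon}{16H^2},\qquad B_i=0.9^iH.$$
Let $I$ be the least integer with $B_I\le\delta\omega/(8SK)$. Put $\xi=B_I/(200H)$ and $\delta'=\delta/(4KI)$. Let $m$ be the least positive integer with $m\ge800h\ln(n(m+2)/\delta')$. Then $I=O(\Lambda)$ and $m=O(h\Lambda)$.

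A *backup* of $v\in[0,H]^S$ is an operation that uses fresh randomness and returns a vector $y$ satisfying $\|y-Pv\|\le\xi$ with probability at least $1-\delta'$. Arguments outside $[0,H]$ are first clipped.

1. Draw $I$ independent tables, each with $m$ next states for every pair. Let $\hat P_1,\dots,\hat P_I$ be their empirical transition matrices. Set $V_0=0$.

2. For $k=1,\dots,K$, set $W_0\equiv H$ and do the following for $i=1,\dots,I$.

   (a) Let $y$ be a backup of $(1-1/h)W_{i-1}+V_{k-1}/h$, and put
   $$c(s,a)=\frac{[W_{i-1}(s)-r(s,a)-\gamma y(s,a)-\xi]_+}{B_{i-1}}.$$

   (b) Solve $\hat J(s)=\min\{1,\ \min_a(c+\beta\hat P_i\hat J)(s,a)\}$.

   (c) Set $W_i=W_{i-1}-B_{i-1}[\hat J^2/2-1/200]_+$.

   Then draw $U_k$ uniformly from $[0,\omega)$. Obtain $V_k$ by rounding $W_I$ down to the grid $U_k+\omega\mathbb Z$ and clipping to $[0,H]$.

3. Let $y$ be a backup of $V_K$. Output $\hat Q=r+\gamma y$ and its greedy policy.

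The same $I$ tables serve for all $k$.

## 4. Our Main Results

The first theorem bounds the number of batches that this algorithm needs.

**Theorem 3** *There is an absolute constant $C$ with the following property. Suppose that $b\ge Cn\Lambda$, and that the batches have covering time $L$ with multiplicity $n_0\ge(SH\Lambda/(\varepsilon\delta))^C$. Then a $b$-bit learner outputs, with probability at least $1-\delta$, an $\varepsilon$-optimal policy and an estimate with $\|\hat Q-Q^*\|\le\varepsilon$, after*
$$T=O\Big(L\Lambda^3\Big(1+\sqrt{nH/b}\Big)\Big)$$
*batches.*

For comparison, take two states that lead to each other with reward $1$. Let each cover consist of one batch for each state and $L-2$ empty batches. Run Q-learning from zero with any learning rates in $[0,1]$. During a nonempty batch, the smaller of the two errors keeps at least a fraction $\gamma$ of its size. The error after $R$ covers is therefore at least $\gamma^{2R}H$, for every multiplicity. Thus Q-learning needs $\Omega(LH)$ batches just to halve its error.

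The second theorem shows that the square root cannot be improved, even for very coarse accuracy.

**Theorem 4** *For every $\eta\in(0,1)$ there are $c$ and $H_0$ such that the following holds for every $H\ge H_0$ and every integer $1\le R\le\sqrt H$. There is a family of MDPs with two actions, a common set of at most $H^c$ states, and common rewards. For every $L\ge2$ and every $n_0$, there is a fixed schedule of pairs with covering time $L$ and multiplicity $n_0$. If a $b$-bit learner uses $RL$ batches of this schedule, and outputs a $0.9H$-optimal policy with probability at least $2/3$ on every member of the family, then*
$$b\ge\frac{nH^{1-\eta}}{R^2}.$$

Together the theorems identify the trade-off $bR^2\approx nH$, from summaries the size of a Q-table up to summaries $H$ times larger.

Both results carry over to federated learning. There, each agent holds a fixed data set, and in each round it exchanges one message with a server.

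**Corollary 5** *Suppose that the pooled data contain every pair. With probability at least $1-\delta$, the server can find an $\varepsilon$-optimal policy of the pooled empirical MDP in $\tilde O(\sqrt H)$ rounds, with messages of $\tilde O(n)$ bits. Here $\tilde O$ also hides the logarithm of the data size. Conversely, on the family of Theorem 4, samples can be divided between two agents so that, however many there are, finding a $0.9H$-optimal policy with probability $2/3$ in $R$ rounds requires messages of $nH^{1-\eta}/R^2$ bits.*

In the federated setting the saving in rounds costs no samples. With $\tilde O(H^3/\varepsilon^2)$ independent samples per pair and $\varepsilon\le\sqrt H$, every $\varepsilon'$-optimal policy of the empirical MDP is $(\varepsilon+O(H\varepsilon'))$-optimal with high probability (Agarwal et al., 2020). This is the minimax sample size.

Theorem 3 limits each summary and allows the learner to accumulate them. For learners whose *total* memory is $\tilde O(n)$ bits, Theorem 4 still applies, but we do not know whether it is tight.

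## 5. Background

We use three standard facts. First, let $\mathcal F$ be a monotone contraction. A vector with $v\le\mathcal Fv$ lies below its fixed point, and a vector with $v\ge\mathcal Fv$ lies above it. We call these vectors subsolutions and supersolutions.

**Lemma 6 (Bernstein)** *Consider the mean of $m$ independent copies of a $[0,1]$-valued variable with variance $\sigma^2$. Its deviation from the expectation in a given direction exceeds $\sqrt{2\sigma^2\iota/m}+2\iota/(3m)$ with probability at most $e^{-\iota}$.*

**Lemma 7 (Beneš, 1964)** *There is a fixed sequence of $2d-1$ unit vectors $e_k\in\mathbb F_2^d$ such that every permutation of $\mathbb F_2^d$ is the composition, in order, of maps $u\mapsto u+\chi_k(u)e_k$. Here each $\chi_k:\mathbb F_2^d\to\{0,1\}$ satisfies $\chi_k(u)=\chi_k(u+e_k)$.*

## 6. The Upper Bound

We analyze one inner step, then the inner loop, and then the reuse of the tables.

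### 6.1 One Inner Step

An empirical mean has error of order $m^{-1/2}$. After squaring, the variance absorbs all of this error except a term of order $1/m$.

**Lemma 8** *Let $\hat p$ be the empirical distribution of $m$ independent draws from $p$, and let $f$ be a fixed $[0,1]$-valued function. Each of the following fails with probability at most $e^{-\iota}$:*
$$(\hat pf)^2\le p(f^2)+4\iota/m,\qquad (pf)^2\le\hat p(f^2)+4\iota/m.$$

**Proof** Let $\sigma^2=p(f^2)-(pf)^2$. Lemma 6 gives
$$(\hat pf)^2-(pf)^2\le2[\hat pf-pf]_+\le\sqrt{8\sigma^2\iota/m}+\frac{4\iota}{3m}\le\sigma^2+\frac{4\iota}m.$$
Squaring is $2$-Lipschitz on $[0,1]$, so $f^2$ has variance at most $4\sigma^2$. Lemma 6 applied to $f^2$ gives $p(f^2)-\hat p(f^2)\le\sigma^2+4\iota/m$ in the same way. ■

**Lemma 9** *Fix costs $c\ge0$, and suppose that the solution of $J^*(s)=\min_a(c+\beta PJ^*)(s,a)$ satisfies $J^*\le1$. Let $\hat J$ be computed as in step (b) from an independent table, and let $J=[\hat J^2/2-1/200]_+$. With probability at least $1-\delta'$,*
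$$J(s)\le(c+\beta PJ)(s,a)\ \text{ for all }(s,a),\qquad\text{and}\qquad J^*-J\le0.89.$$

**Proof** Write $\hat P$ for the empirical matrix and $\iota=\ln(n(m+2)/\delta')$. For a state $s$ and $u\in[0,1]$, let $J^{s,u}$ solve the system in (b) with the equation at $s$ replaced by $J^{s,u}(s)=u$. This vector is independent of the samples at $s$. By contraction it is $1$-Lipschitz in $u$, and $\hat J=J^{s,\hat J(s)}$.

At each pair $(s,a)$, apply the first inequality of Lemma 8 to $J^{s,u}$ for $u=0,1/m,\dots,1$, and the second to $J^*$. Passing from a grid point to $\hat J(s)$ costs at most $4/m$. Since $8\iota/m\le1/(100h)$, with probability at least $1-\delta'$ we have
$$(\hat P\hat J)^2\le P(\hat J^2)+\frac1{100h},\qquad (PJ^*)^2\le\hat P(J^{*2})+\frac1{100h}.\tag{1}$$

For numbers $x,y\in[0,1]$ and $c\ge0$,
$$x\le c+\beta y\quad\Longrightarrow\quad x^2/2\le c+\beta y^2/2.\tag{2}$$
This is clear if $x\le\beta y$. Otherwise $x^2-\beta^2y^2\le2(x-\beta y)\le2c$.

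Apply (2) and (1) to $\hat J\le c+\beta\hat P\hat J$. The result is
$$\hat J^2/2\le c+\beta P(\hat J^2/2)+1/(200h).$$
Because $1-\beta\ge1/h$, the vector $\hat J^2/2-1/200$ is a subsolution of the true equation. So is zero, and hence so is their maximum $J$.

The same argument with $P$ and $\hat P$ exchanged shows that $J^{*2}/2-1/200$ is a subsolution of (b). Thus $\hat J\ge[J^{*2}/2-1/200]_+$, which gives $\hat J^2/2\ge J^{*4}/8-1/400$. Therefore
$$J^*-J\le J^*-J^{*4}/8+3/400\le7/8+3/400<0.89.\qquad■$$

### 6.2 The Two Loops

For $V\in[0,H]^S$, let $\Pi V\in[0,H]^S$ be the solution $W$ of
$$W(s)=\max_a\Big(r+\frac\gamma hPV+\beta PW\Big)(s,a).\tag{3}$$

**Lemma 10** *Run the inner loop with a fixed $V\in[0,H]^S$ in place of $V_{k-1}$. Then $\|W_I-\Pi V\|\le B_I$ with probability at least $1-2I\delta'$.*

**Proof** We show by induction that $W_i$ is a supersolution of (3), that $W_i\le H$, and that $W_i-\Pi V\le B_i$. This holds for $W_0\equiv H$.

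Assume it for $i-1$, and put $B=B_{i-1}$. Define
$$\bar c(s,a)=\frac{W_{i-1}(s)-(r+\frac\gamma hPV+\beta PW_{i-1})(s,a)}{B}\ge0.$$
By (3), the cost-to-go for the costs $\bar c$ is $\bar J=(W_{i-1}-\Pi V)/B\le1$.

If the backup succeeds, then $\bar c-2\xi/B\le c\le\bar c$. The cost-to-go $J^*$ for $c$ then satisfies $\bar J-0.01\le J^*\le\bar J$, because $2h\xi/B\le0.01$. The costs $c$ are independent of the $i$th table, so Lemma 9 applies.

Its first conclusion gives $J\le\bar c+\beta PJ$, which says that $W_i=W_{i-1}-BJ$ is a supersolution. Its second gives $W_i-\Pi V=B(\bar J-J)\le0.9B$. Each step fails with probability at most $2\delta'$. ■

Lemma 10 needs an input that is independent of the tables. The rounding provides one.

**Lemma 11** *The algorithm uses $O(h\Lambda^2)$ stored samples per pair and $O(\Lambda^2H/h)$ backups. With probability at least $1-\delta$, we have $\|\hat Q-Q^*\|\le\varepsilon/(2H)$ and the greedy policy is $\varepsilon$-optimal.*

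**Proof** The counts are $Im$ and $KI+1$. Define an ideal sequence by $V_0^\circ=0$, with $V_k^\circ$ obtained by rounding and clipping $\Pi V_{k-1}^\circ$ using $U_k$. This sequence depends only on the MDP and the shifts.

For each $k$, imagine running the inner loop on $V_{k-1}^\circ$, with the actual tables and the backup randomness of iteration $k$. By Lemma 10, the result is within $B_I$ of $\Pi V^\circ_{k-1}$, except with probability $2I\delta'$. It then rounds to $V_k^\circ$, unless some coordinate of $\Pi V^\circ_{k-1}$ is within $B_I$ of the grid. That has probability at most $2SB_I/\omega\le\delta/(4K)$.

If none of these failures occurs, induction gives $V_k=V_k^\circ$ for all $k$. Including the last backup, the total failure probability is at most $\delta$.

We have $\Pi V^*=V^*$, and $\Pi$ has Lipschitz constant at most
$$\frac{\gamma/h}{1-\beta}=\frac{\gamma H}{\gamma H+h}\le1-\frac h{2H}.$$
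Hence $\|V_K^\circ-V^*\|\le He^{-Kh/(2H)}+2H\omega/h\le\varepsilon/(4H)$. Since $\xi\le\varepsilon/(4H)$, the bound on $\hat Q$ follows. A greedy policy loses at most $2H\|\hat Q-Q^*\|$. ■

**Proof of Theorem 3** Attach to each cover and each pair an independent infinite list of next states, which the visits consume in order. This generates the correct process even when the pairs are chosen adaptively. The learner will use only a fixed number of initial entries of each list, at most $n_0$. These entries are always observed, and they are independent.

One cover implements a backup. Round $v$ to multiples of $\xi/2$, and average it over the first $O(H^2\Lambda/\xi^2)$ entries of each list. Hoeffding's inequality gives the required accuracy. The summary of a batch holds a count and a partial sum for each pair, which takes $O(n\Lambda)$ bits.

Alternatively, one cover supplies $\min\{Im,\Theta(b/(n\Lambda))\}$ table entries per pair. Both uses are within the assumed multiplicity when $C$ is large enough. By Lemma 11, the number of covers is
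$$O\big(1+\Lambda^3hn/b+\Lambda^2H/h\big).$$
Take $h=\min\{H,\sqrt{bH/n}\}$. ■

## 7. Pointer Chasing with Permutations

Alice and Bob hold independent uniform permutations $\sigma_A$ and $\sigma_B$ of a set $\Omega$ of size $N$. From a fixed $x_0\in\Omega$, define $x_1=\sigma_A(x_0)$, $x_2=\sigma_B(x_1)$, and so on.

**Lemma 12** *Let $N\ge2000R(b+18)$. Suppose that Bob and Alice speak alternately, Bob first, and each sends $R$ messages of $b$ bits. Suppose that the messages and shared random bits determine a set $G\subseteq\Omega$ with $|G|\le N/100$. Then $G$ contains all of $x_2,x_4,\dots,x_{400R}$ with probability at most $1/4$.*

**Proof** Fix the random bits. View the permutations as arcs between two copies of $\Omega$. We describe an observer who hears the messages and also *exposes* some arcs. Let $F$ be the set of exposed arcs. Each observation concerns the input of one player, so the inputs remain uniform on a product set.

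For either player, let $X$ be the set of inputs that are still possible. Let $U\supseteq X$ be the set of all permutations that contain that player's exposed arcs. The player's *deficiency* is $\log_2(|U|/|X|)\ge0$. Call $X$ *dense* if every set $E$ of unexposed arcs satisfies
$$\Pr_X[E]\le2^{|E|}\Pr_U[E],$$
where $\Pr[E]$ is the probability of containing $E$.

A message increases the expected deficiency by at most $b$. Exposing the arc that leaves a specified vertex does not increase it, by Jensen's inequality.

*Restoring density.* Start with $X^1=X$. While $X^i$ is nonempty, choose a maximal set $E_i$ of unexposed arcs with $\Pr_{X^i}[E_i]\ge2^{|E_i|}\Pr_U[E_i]>0$. The empty set qualifies. The inputs in $X^i$ that contain $E_i$ form the $i$th part, and the others form $X^{i+1}$. The observer learns which part contains the input, and exposes its $E_i$.

By maximality, this part is dense. The deficiency changes by at most $\log_2(|X|/|X^i|)-|E_i|$. The first term has expectation at most $\int_0^1\log_2(1/x)\,dx<2$. The observer restores the speaker's density after every message. Deficiencies start at zero and stay nonnegative, so the restorations expose at most $2R(b+2)$ arcs in expectation.

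*Following the path.* The observer also keeps a vertex of the path, initially $x_0$, whose outgoing arc is unexposed and belongs to the listener. After each restoration, the observer stops if $|F|>N/8$. Otherwise the observer makes a *run*: it follows the path, exposing the listener's arcs, until the next arc is an unexposed arc of the speaker. If the run first returns to its starting vertex, the observer stops.

The listener's set is dense at the start of each run. It has not changed since its last restoration or, in the first round, since the beginning.

A run consists of pieces. Each piece is a new arc followed by a maximal path of previously exposed arcs. This path is nonempty in every piece but the last. So the head of each earlier piece has at most $|F|$ possibilities, and there are at most $|F|+1$ pieces. By density, any specified first $j$ new arcs have probability at most $(2/(N-2|F|))^j\le(4/N)^j$. Summed over all possible heads, the length of the $j$th piece is at most $N+|F|\le2N$. The expected length of a run is therefore at most
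$$\sum_{j\ge1}|F|^{j-1}(4/N)^j\cdot2N\le16.$$

*Conclusion.* The runs have total length above $400R$ with probability at most $0.08$. Since $\mathbb E|F|\le2R(b+18)$, the event $|F|>N/8$ has probability at most $0.008$. The cycle through $x_0$ has at most $400R$ arcs with probability $200R/N<0.006$.

Outside these events the observer never stops, and the last run begins with a new arc of Bob whose head is one of $x_2,\dots,x_{400R}$. The set $G$ is determined before this run. By density, the probability that the run takes place and its first head lies in $G$ is at most $4|G|/N\le0.04$. The four probabilities sum to less than $1/4$. ■

## 8. The Lower Bound

We encode two permutations of $N$ items in an MDP with roughly $N/m$ states, where now $m\approx H/R$. A state holds a set of $m$ items, and represents the claim that one of them lies on the path. The controller must justify the claim by tracing the path back to $x_0$. Each step back takes about $m$ transitions.

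### 8.1 Stages and Faults

Fix $\eta$ and let $t=\lceil20/\eta\rceil$. Set
$$d_0=\lceil(4t+5)\log_2H\rceil,\quad d=3d_0,\quad N=2^d,\quad\kappa=4d-1,$$
$$\tau_0=200R\kappa,\quad\tau=500\tau_0,\quad\ell=\lceil\log_2(100\tau_0)\rceil.$$
Let $q$ be the least power of two with $q\ge H^{\eta/10}$. In this section, $m=q^D$ is the largest power of $q$ with $200md\tau_0\le H$. Put $\theta=\ell(D+1)/q$. For large $H$,
$$D\ge1,\quad q\ge100,\quad\tau\theta^t\le0.01,\quad\tau+1\le H,\quad1+2mq^2(\tau+1)\le H^2.\tag{4}$$

The items are $\Omega=\mathbb F_2^d$. The *label* $\lambda(u)$ of an item consists of its first $2d_0$ coordinates. Let $\Omega_0$ be the subspace with label zero, so that $|\Omega_0|=2^{d_0}$.

Let $\mathcal Z$ be the set of polynomials over $\mathbb F_q$ of degree at most $D+1$, regarded as a vector space over $\mathbb F_2$. For $\rho,\rho'\in\mathbb F_q$, let $\mathcal Z_\rho$ consist of the multiples of $X-\rho$ in $\mathcal Z$. Let $\mathcal Z_{\rho,\rho'}$ consist of the multiples of $(X-\rho)(X-\rho')$. The three spaces have sizes $mq^2$, $mq$ and $m$.

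There are $\kappa$ *stages*, indexed modulo $\kappa$. We make the following public choices, independently and uniformly:

- a permutation $\psi$ of the labels;
- an injective linear map $Z_{k,\lambda}:\mathcal Z\to\Omega_0$ for each stage $k$ and label $\lambda$.

For $1\le k<\kappa$ and $z\in\{0,1\}$, let $\phi_{k,z}(u)=u+ze_k$, where $e_k$ runs twice through the sequence of Lemma 7. At stage $\kappa$, both maps $\phi_{\kappa,z}$ apply $\psi$ to the label, and $\chi_\kappa\equiv0$. Every $\phi_{k,z}$ permutes the labels and commutes with translations by $\Omega_0$.

By Lemma 7, Alice can choose $\chi_1,\dots,\chi_{2d-1}$ to implement $\sigma_A$. Bob chooses $\chi_{2d},\dots,\chi_{4d-2}$ to implement $\phi_{\kappa,0}^{-1}\sigma_B$. For uniform $\sigma_A$ and $\sigma_B$, these tables are independent of the public choices.

A *pattern* is a sequence $(\zeta_j,f_j)\in\mathcal Z\times\{0,1\}$ for $1\le j\le\tau+1$. Its nonzero terms are its *faults*. Its trajectory starts at $u_0=x_0$ and continues by
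$$\tilde u=u_{j-1}+Z_{j,\lambda(u_{j-1})}\zeta_j,\qquad u_j=\phi_{j,\,\chi_j(\tilde u)\oplus f_j}(\tilde u).\tag{5}$$
For a fixed pattern, each step is a bijection of $\Omega$. With no faults, $u_{i\kappa}=x_{2i}$.

An item is *marked at stage $k$* if it is reached with fewer than $t$ faults at some time $j\le\tau$ with $j\equiv k$. Call the instance *separated* if, for all $k$ and $z$, and all items $u,u'$ marked at stage $k-1$,
$$u-u'=Z_{k,\lambda(u)}\zeta+Z_{k+1,\lambda(\phi_{k,z}(u))}\zeta'\quad\Longrightarrow\quad\zeta=\zeta'=0.\tag{6}$$
The case $u=u'$ is included.

**Lemma 13** *For any fixed tables $\chi_k$, the instance is separated with probability at least $1-6/H$.*

**Proof** By (4), at most $M=H^{2t}$ patterns have at most $t$ faults. Let $Y_j$ be the set of their labels at time $j$. A *repeat* is a nonempty intersection $Y_i\cap Y_j$ with $i<j$ and $i\equiv j$.

We first bound the probability of a repeat. Consider a block of times $g\kappa\le j<(g+1)\kappa$ with $g\ge1$. Condition on all the maps $Z$ and on the values of $\psi$ used before this block, and suppose that there has been no repeat so far. Then $\psi$ has not yet been evaluated on $Y_{g\kappa-1}$. For each pattern, $u_{g\kappa}$ is therefore uniform on at least $2^{2d_0}/2$ items.

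Each $u_j$ in the block is a fixed bijective image of $u_{g\kappa}$. At most $HM2^{d_0}$ items carry a label used earlier at the same stage. Summing over patterns and times, a repeat has probability at most $2H^2M^2/2^{d_0}\le2/H$.

If there is no repeat, a violation of (6) must involve items reached at the same time $j-1$, since they have equal labels. Condition on $\psi$ and on the maps used in the first $j-1$ steps. Fix two patterns with fewer than $t$ faults, and fix $z$ and $(\zeta,\zeta')\ne(0,0)$.

The two labels in (6) belong to $Y_{j-1}$ and $Y_j$. If either of the two maps has already been used, there is a repeat. Otherwise they are independent and uniform, and the equation has probability at most $2/2^{d_0}$. A union bound gives $4(\tau+1)M^2(mq^2)^2/2^{d_0}\le4/H$. ■

### 8.2 The MDP

The actions are $0$ and $1$. There are two absorbing states, the *goal* and the *sink*. The reward is $1$ at the goal and $0$ elsewhere. The other states are as follows.

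**Claims.** A claim is a triple $(k,\alpha,C)$, where $\alpha\in\mathbb F_q^2$ and $C=v+Z_{k+1,\lambda(v)}\mathcal Z_\alpha$ for some item $v$. For fixed $k$ and $\alpha$, these sets partition $\Omega$ into $N/m$ parts.

If $k=\kappa$ and $x_0\in C$, both actions lead to the goal. Otherwise, action $z$ leads to the sink with probability $1/(100\tau_0)$. With the remaining probability, $\rho\in\mathbb F_q$ is drawn uniformly and the process enters the hub $(k,\alpha,z,\rho,E)$ with counter $1$. Here
$$E=\phi_{k,z}^{-1}(C)+Z_{k,\lambda}\mathcal Z_\rho,$$
and $\lambda$ is the common label of the items of $\phi_{k,z}^{-1}(C)$.

**Hubs.** The set $E$ is a disjoint union of *rows*, meaning sets $\phi_{k,z}^{-1}(C')$ for claims $(k,\alpha,C')$. For each counter value in $\{1,\dots,\ell\}$, the hub has a complete binary tree whose leaves are these rows. The process enters at the root, and the actions move down the tree. The depth is at most $d$.

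At a leaf, either action performs a *trial*, which draws $u$ uniformly from the row and $\rho'$ uniformly from $\mathbb F_q$. If $\chi_k(u)\ne z$, the process *retries*. Otherwise it moves to an offer.

**Offers.** An offer records the hub, the counter, $\rho'$ and the set $C''=u+Z_{k,\lambda}\mathcal Z_{\rho,\rho'}$. It does not record $u$ or the row. Action $1$ *accepts*, and moves to the claim $(k-1,(\rho,\rho'),C'')$. Action $0$ retries.

A retry returns to the root of the same hub, and increases the counter with probability $1/m$. If the counter would exceed $\ell$, the process goes to the sink.

**Selectors.** Each set $v+Z_{1,\lambda(v)}\mathcal Z_0$ is the union of the sets of $q$ claims with $k=\kappa$ and $\alpha=(0,0)$. For each such set we add a complete binary tree whose leaves are these claims.

For fixed $(k,\alpha,z,\rho,\rho')$ and counter value there are $N/m$ offers, because $C''$ determines $E$. So there are $2\kappa q^4\ell N/m$ offers in all. The hub trees have at most $4\kappa q^3\ell N/m$ nodes, there are $\kappa q^2N/m$ claims, and the selectors add fewer than $N/m$ states. Hence
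$$S\le3\kappa q^4\ell N/m.\tag{7}$$
The state set depends only on the public choices. The table $\chi_k$ affects only the trials of stage $k$.

We first show that true claims have high value.

**Lemma 14** *If $i\le200R$ and $x_{2i}\in C$, then $V^*(\kappa,\alpha,C)\ge0.97H$.*

**Proof** Follow the fault-free trajectory backwards. At a claim containing $u_j$, choose $z=\chi_j(u_{j-1})$. Then $u_{j-1}\in E$. Always choose the row containing $u_{j-1}$, and accept exactly the offers that contain it.

A trial ends in acceptance with probability at least $1/m$, and increases the counter with probability at most $1/m$. So the counter overflows before an acceptance with probability at most $2^{-\ell}$. There are at most $\tau_0$ stages to pass, and the goal is reached with probability at least $0.98$.

The expected time to absorption is at most $1+\tau_0(1+m(d+2))\le2md\tau_0\le H/100$. The lemma follows from $\gamma^x\ge1-x/H$ for integers $x\ge0$. ■

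Next we bound the value of false claims. For $j\le\tau$, let $w_j(v)=\theta^i$, where $i$ is the least number of faults with which $v$ is reached at a time $j'\le j$ with $j'\equiv j$. If $v$ is not so reached with $i<t$, let $w_j(v)=0$.

**Lemma 15** *Suppose that the instance is separated. Let $0\le j\le\tau$, and start at a claim $(k,\alpha,C)$ with $k\equiv j$. Under any strategy, the probability of reaching the goal after at most $j$ acceptances is at most*
$$j\theta^t+\max_{v\in C}w_j(v).$$

**Proof** We use induction on $j$. If $k=\kappa$ and $x_0\in C$, the maximum equals $1$. Otherwise the probability is zero for $j=0$.

Let $j\ge1$ and fix the first action $z$. The set $\tilde C=\phi_{k,z}^{-1}(C)$ is a coset of a subspace $A\subseteq\Omega_0$. Let $\lambda$ be its label, and write $Z=Z_{k,\lambda}$. Every set that can be offered lies in $\tilde C+Z\mathcal Z$. By (6), at most one item $u$ in this region has $w_{j-1}(u)>0$. If there is none, the induction hypothesis finishes the proof.

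Otherwise, let $p$ be the probability that an offer containing $u$ is made during this visit to the hub. By induction, the probability to be bounded is at most
$$(j-1)\theta^t+p\,w_{j-1}(u).$$
By (6) with $u'=u$, we have $A\cap Z\mathcal Z=\{0\}$. So there is a unique $\zeta$ with $u+Z\zeta\in\tilde C$. Put $v=\phi_{k,z}(u+Z\zeta)\in C$.

If $\zeta=0$ and $\chi_k(u)=z$, then $v$ follows $u$ without a fault. Hence $w_j(v)\ge w_{j-1}(u)$, and we are done. In every other case $v$ follows $u$ with one fault, so $\theta w_{j-1}(u)\le w_j(v)+\theta^t$. It remains to show that $p\le\theta$.

Suppose that $\zeta\ne0$. All offered sets lie in $E$, and $u\in E$ requires $\zeta(\rho)=0$. Since $\rho$ is drawn after $z$ is chosen, this has probability at most $(D+1)/q$.

Suppose instead that $\zeta=0$ and $\chi_k(u)\ne z$. Drawing $u$ itself produces no offer. An offer containing $u$ therefore requires a draw $u+Z\zeta'$ with $\zeta'\ne0$ and $\zeta'(\rho')=0$. A row is a coset of $A$, so it contains at most one item of $u+Z\mathcal Z$. Each trial thus produces such an offer with probability at most $(D+1)/(qm)$. The counter limits the expected number of trials to $\ell m$. Hence $p\le\theta$. ■

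### 8.3 Completing the Proofs

**Proof of Theorem 4** By Lemma 13 and averaging, fix the public choices so that at least $99\%$ of the pairs $(\sigma_A,\sigma_B)$ give separated instances. The family consists of the MDPs of all pairs. By (7), it has at most $H^c$ states, where $c$ depends only on $\eta$.

Consider a separated instance, and the selector containing $x_{2i}$ for some $i\le200R$. By Lemma 14, its root has value at least $0.97\gamma^{\log_2q}H\ge0.96H$. By (6) with $k=1$, its other leaves contain no item marked at stage $\kappa$. By Lemma 15 and (4), the probability of ever reaching the goal from such a leaf is at most
$$\tau\theta^t+\Big(1-\frac1{100\tau_0}\Big)^\tau\le0.02,$$
where the second term accounts for more than $\tau$ acceptances. A $0.9H$-optimal policy must therefore select the leaf containing $x_{2i}$.

For any policy, let $G$ be the union of the sets that it selects in all the selectors. Then $|G|=N/q\le N/100$. We have shown that on a separated instance, a $0.9H$-optimal policy gives $G\supseteq\{x_2,x_4,\dots,x_{400R}\}$.

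The schedule has period $L$. The first batch contains $n_0$ copies of every pair, except the trials of Alice's stages. The second contains $n_0$ copies of those remaining pairs. The other batches are empty.

Bob can generate the first batch and Alice the second. By exchanging summaries, they simulate $RL$ batches with $R$ messages each. They obtain a correct set $G$ with probability at least $2/3-0.01$. Lemma 12 then forces $b>N/(2000R)-18\ge N/(4000R)$.

Finally, $n=2S$ and $m>H/(200qd\tau_0)$. With (7), this gives
$$b\ge\frac{nm}{24000\,R\kappa q^4\ell}\ge\frac{nH}{R^2q^5(\log H)^{O(1)}}\ge\frac{nH^{1-\eta}}{R^2}$$
for large $H$, because $q^5\le32H^{\eta/2}$. ■

**Proof of Corollary 5** The agents first report their counts for every pair. To sample from the pooled empirical MDP, the server chooses a uniformly random record of each pair and requests it from its holder. To perform a backup, it broadcasts $v$, rounded to multiples of $\xi/2$, and collects the sums for every pair. Each operation takes one round with messages of $\tilde O(n)$ bits. Lemma 11 with $h=\sqrt H$ gives the upper bound.

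For the converse, give the two agents the two batches from the preceding proof. The server has no input, so Alice and Bob can both simulate it from the agents' messages. An $R$-round algorithm then yields a protocol with $R$ messages from each player, and the same argument applies. ■
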